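# SNR Walls of Diffusion LMS Strategies in Sensor Networks with Noisy Input Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability of bias-compensated diffusion LMS with independent real Gaussian data, known input-noise variances, constant step-sizes, and exchange of estimates only. One number, the loop gain, locates the mean-square stability limit within a factor of two on every connected network, and exactly for white regressors. Our main result is that this number also governs the sample paths. For white regressors of length $M\ge8$, on any topology, the estimates diverge exponentially with probability one once the loop gain exceeds its critical value by the factor $3.6(M+1)/(M-7)$. For identical nodes with symmetric transitive weights and small step-sizes, the factor improves asymptotically to $(M+1)/(M-7)$. For colored regressors, eight weakly excited directions common to all nodes suffice to create a signal-to-noise ratio (SNR) wall, below which a given step-size diverges however many nodes cooperate. The wall is present for every combination rule on networks of linear growth, and for every reversible rule on networks of quadratic growth. For reversible rules, bounded degrees and $M\ge8$, we characterize the network sequences that escape it. We also give a nonreversible rule that removes it on the two-dimensional torus.

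## I. Introduction

When the regressors of a sensor network are measured in noise, least-mean-square (LMS) estimates are biased toward zero. The usual cure adds to the update a term that cancels the bias on average. That term is expansive. In a direction where the input carries little power, almost nothing remains of the contraction that keeps LMS stable, while the gradient noise is undiminished. This raises the question of how much input noise a network can withstand, and how the answer depends on its size and shape.

Bias compensation over networks was developed for recursive least squares in [2], and for diffusion LMS [3] by Abdolee and Champagne [1]. The analysis in [1] drops terms of second order in the step-sizes. Its Theorem 2 concludes that the condition for stability in the mean also gives mean-square stability. This is in line with the noise-free theory, where stability of the individual nodes carries over to every topology [4]. Divergence of diffusion algorithms is known for specially constructed data [5], but the data considered here are stationary and Gaussian.

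Exact second moments can be computed for Gaussian LMS [6], and loop-gain tests for multiplicative noise are standard [7]. Second moments alone do not settle the question, because they can be dominated by rare events while almost every run behaves well [8]. The same is true of scalar directed polymers, whose second moment is controlled by the collisions of two random walks [9]. Typical growth is known to follow the second moment in special models, such as large i.i.d. random matrices [10] and one phase of complex-weight polymers on trees [11]. An integrable matrix model on the line is studied in [12]. We know of no such comparison for a fixed filter length on arbitrary networks. For consensus with additive noise, the spatial dimension is known to limit the variance [13], [14]. Here the noise is multiplicative, and the dimension decides stability itself.

More specifically, we establish:

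a) a loop-gain test for mean-square stability, exact for white regressors (Theorem 1);

b) almost sure exponential divergence on every network, within an explicit factor of the mean-square limit, when an effective rank exceeds seven (Theorem 2);

c) near coincidence of the two limits for long filters, small step-sizes and identical white nodes with symmetric transitive weights (Theorem 3);

d) an SNR wall for colored, heterogeneous regressors with eight common weak directions, and its dependence on the topology (Theorems 4 and 5); and

e) a local combination rule without a wall on the two-dimensional torus (Theorem 6).

The main new tool is Lemma 1, a lower bound for the expected *logarithm* of the weighted error norm. The term "SNR wall" is borrowed from detection theory [15].

Section II describes the model. Section III analyzes stability, and Section IV treats the topology. Section V evaluates the results on examples, and Section VI concludes.

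*Notation:* The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_\Sigma^2=x^T\Sigma x$. The spectral radius is $\rho(\cdot)$, and $[X]_k$ is the $k$-th block of $M$ rows of $X$. The order $\preceq$ is the semidefinite order. The letters $c$ and $C$ denote positive absolute constants.

## II. Problem Statement

A connected network of $N$ nodes estimates $w^o\in\mathbb R^M$. At time $i$, node $k$ observes
$$z_{k,i}=u_{k,i}+n_{k,i},\qquad d_k(i)=u_{k,i}w^o+v_k(i),$$
where $z_{k,i}$, $u_{k,i}$ and $n_{k,i}$ are row vectors. It runs the adapt-then-combine algorithm of [1], in the version where only estimates are exchanged:
$$
\begin{aligned}
e_k(i)&=d_k(i)-z_{k,i}w_{k,i-1},\\
\psi_{k,i}&=w_{k,i-1}+\mu_k\big(z_{k,i}^Te_k(i)+\sigma_{n,k}^2w_{k,i-1}\big),\\
w_{k,i}&=\sum_\ell P_{k\ell}\,\psi_{\ell,i}.
\end{aligned}\tag{1}
$$
The matrix $P$ is the transpose of the combination matrix of [1]. The following assumption holds throughout.

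**Assumption 1.**

a) The variables $u_{k,i}$, $n_{k,i}$, $v_k(i)$ are zero-mean real Gaussian, mutually independent, and independent over $k$ and $i$. Their covariances are $R_{u,k}\succ0$, $\sigma_{n,k}^2I\succ0$ and $\sigma_{v,k}^2>0$.

b) $P$ is nonnegative, row-stochastic and irreducible, and $P_{k\ell}=0$ unless $\ell=k$ or $\ell$ is a neighbor of $k$.

c) The initial estimates are deterministic, and $0<\mu_k<2/\|R_{u,k}\|$.

The step-size range in c) is the one given in [1]. We put
$$R_k=R_{u,k}+\sigma_{n,k}^2I,\qquad J_k=\sigma_{v,k}^2+\sigma_{n,k}^2\|w^o\|^2,\qquad b=\max_k\|I-\mu_kR_{u,k}\|<1.$$
The regressors are *white* if each $R_{u,k}$ is a multiple of $I$, possibly a different one at each node.

Let $\tilde w_i$ stack the errors $\tilde w_{k,i}=w^o-w_{k,i}$. The algorithm is *mean-square stable* if $\sup_i\mathbb E\|\tilde w_i\|^2<\infty$. It *diverges almost surely* if, for every initialization,
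$$\liminf_{i\to\infty}\ \frac1i\log\|\tilde w_i\|^2>0\quad\text{with probability one.}$$

**Remark 1.** Without input noise there is no wall. If $3\mu_k\operatorname{Tr}R_{u,k}\le1$, then
$$\mathbb E\|(I-\mu_ku_{k,i}^Tu_{k,i})x\|^2\le\|x\|^2-\mu_k\|x\|^2_{R_{u,k}},$$
and combining cannot increase $\max_k\mathbb E\|\tilde w_{k,i}\|^2$. Such step-sizes are stable on every network, however small the eigenvalues of $R_{u,k}$ are.

## III. Performance Analysis

### A. Error Recursion and Mean Stability

Condition on the past and write $x=\tilde w_{i-1}$. Then $e_k(i)=z_{k,i}x_k+v_k(i)-n_{k,i}w^o$ is Gaussian with variance
$$s_k^2=\|x_k\|^2_{R_k}-2\sigma_{n,k}^2x_k^Tw^o+J_k\ \ge\ \sigma_{v,k}^2.\tag{2}$$
Put $\gamma_k=e_k(i)/s_k$. Regressing the input on $\gamma_k$ gives $R_k^{-1/2}z_{k,i}^T=\gamma_k\omega_k+g_k$, where
$$s_k\omega_k=R_k^{-1/2}(R_kx_k-\sigma_{n,k}^2w^o),\qquad\|\omega_k\|\le1,\tag{3}$$
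and $g_k\sim\mathcal N(0,I-\omega_k\omega_k^T)$ is independent of $\gamma_k\sim\mathcal N(0,1)$. Substitution in (1) yields
$$\tilde w_i=\mathcal Bx-\sum_ks_k\mathcal L_k\xi_k,\qquad\xi_k=(\gamma_k^2-1)\omega_k+\gamma_kg_k.\tag{4}$$
Here
$$\mathcal B=(P\otimes I)\operatorname{diag}\{I-\mu_kR_{u,k}\},\qquad\mathcal L_k=\mu_kP_{\cdot k}\otimes R_k^{1/2},$$
and $P_{\cdot k}$ is the $k$-th column of $P$. Given the past, the $\xi_k$ are independent, with mean zero and covariance $I+\omega_k\omega_k^T$. The $(k,\ell)$ block of $\mathcal B^t$ has norm at most $b^t(P^t)_{k\ell}$. Hence $\mathbb E\tilde w_i\to0$, as shown in [1].

### B. Mean-Square Stability

For a weighting matrix $\Sigma\succeq0$, let $S_k=\mathcal L_k^T\Sigma\mathcal L_k$. From (4),
$$\mathbb E\big[\|\tilde w_i\|^2_\Sigma\,\big|\,x\big]=\|\mathcal Bx\|^2_\Sigma+\sum_ks_k^2\big(\operatorname{Tr}S_k+\omega_k^TS_k\omega_k\big).\tag{5}$$
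Define the $N\times N$ matrix $K$ and the *loop gain* $\theta$ by
$$K_{k\ell}=\sum_{t\ge0}\big\|R_k^{1/2}[\mathcal B^t\mathcal L_\ell]_k\big\|_F^2,\qquad\theta=\rho(K).$$
Since $K_{k\ell}>0$ whenever $P_{k\ell}>0$, there is a positive vector $h$ with $h^TK=\theta h^T$. Choose
$$\mathcal H=\operatorname{diag}\{h_kR_k\},\qquad\Sigma^\star=\sum_{t\ge0}(\mathcal B^t)^T\mathcal H\mathcal B^t.$$
For this weighting,
$$\|\mathcal Bx\|^2_{\Sigma^\star}=\|x\|^2_{\Sigma^\star}-\|x\|^2_{\mathcal H},\qquad\operatorname{Tr}S_k=\theta h_k.\tag{6}$$
The *effective rank* is $r=\min_k\operatorname{Tr}S_k/\|S_k\|\in[1,M]$, computed with $\Sigma^\star$. For white regressors each $S_k$ is a multiple of $I$, so $r=M$.

Let $a_i=\mathbb E\|\tilde w_i\|^2_{\Sigma^\star}$ and $y_i=\mathbb E\|\tilde w_i\|^2_{\mathcal H}$. Since $\mathbb E\tilde w_i\to0$, relations (2), (5) and (6) give
$$a_i-a_{i-1}=-y_{i-1}+\theta_i\big(y_{i-1}+h^TJ+o(1)\big),\qquad\theta\le\theta_i\le\theta(1+1/r).$$
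Both $\Sigma^\star$ and $\mathcal H$ are positive definite, so $a_i$ and $y_i$ are comparable. Thus $a_i$ is bounded if $\theta(1+1/r)<1$, and $a_i\to\infty$ if $\theta\ge1$.

For white regressors, (3) shows that the terms $s_k^2\omega_k^TS_k\omega_k$ in (5) contribute at least $(\theta/M)y_{i-1}-o(1)$ in expectation. Therefore $a_i\to\infty$ already when $\theta(1+1/M)\ge1$.

Finally, suppose all row sums of $K$ are at most $\bar\theta<1/2$. Then $\theta\le\bar\theta$, so $\bar y_k=\limsup_i\mathbb E\|\tilde w_{k,i}\|^2_{R_k}$ is finite. Iterate (4), and use the orthogonality of the noise terms and $\operatorname{Cov}\xi_k\preceq2I$. This gives $\bar y\le2K(\bar y+J)$ entrywise. We have proved the following.

**Theorem 1.** *Algorithm (1) is mean-square stable if $\theta(1+1/r)<1$, and is not if $\theta\ge1$. For white regressors it is mean-square stable if and only if $\theta<M/(M+1)$. If the row sums of $K$ are at most $\bar\theta<1/2$, then*
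$$\max_k\ \limsup_{i\to\infty}\mathbb E\|\tilde w_{k,i}\|^2_{R_k}\le\frac{2\bar\theta}{1-2\bar\theta}\max_kJ_k.$$

Let $W_t$ have entries $((P^t)_{k\ell})^2$. This is the probability that two independent walks with transition matrix $P$, both started at $k$, meet at $\ell$ at time $t$. Bounding the blocks of $\mathcal B^t\mathcal L_\ell$ as above gives, entrywise,
$$K\le\Lambda\sum_{t\ge1}b^{2(t-1)}W_t,\qquad\Lambda=\max_k\|R_k\|\cdot\max_\ell\mu_\ell^2\operatorname{Tr}R_\ell.\tag{7}$$

### C. Almost Sure Divergence

To control sample paths we need a counterpart of (5) for the logarithm. Jensen's inequality points the wrong way. The next lemma shows that noise spread over enough dimensions nevertheless increases the logarithm. Let
$$\kappa=\exp\big(\mathbb E\log\gamma^2\big)=0.2807\ldots,\qquad\gamma\sim\mathcal N(0,1).$$

**Lemma 1.** *Let $\xi_k$ be independent vectors of the form in (4), with $\|\omega_k\|\le1$. Let $y$ be a fixed vector and $F_k$ fixed matrices such that $\|F_k\|_F^2\ge7\|F_k\|^2$. Put $\tau=\sum_k(\|F_k\|_F^2-7\|F_k\|^2)$. Then*
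$$\mathbb E\log\Big\|y+\sum_kF_k\xi_k\Big\|^2\ge\log\big(\|y\|^2+\kappa\tau\big).\tag{8}$$
*If also $y\ne0$ and $0<\sum_k\|F_k\|^2\le\tau$, then*
$$\mathbb E\log\Big\|y+\sum_kF_k\xi_k\Big\|^2\ge\log\|y\|^2+\Big(\frac{\|y\|}{\sqrt\tau}+5\Big)^{-2}.\tag{9}$$

**Lemma 2.** *Let $V(x)=\|x\|^2_\Sigma$ with $\Sigma\succeq0$ and $\operatorname{Tr}S_k>\|S_k\|$ for some $k$. Suppose that, for some $\beta>0$ and $V_0>0$,*
$$\mathbb E[\log V(\tilde w_i)\mid\tilde w_{i-1}=x]\ge\log V(x)+\beta\quad\text{whenever }V(x)\ge V_0.$$
*Then $\liminf_i i^{-1}\log\|\tilde w_i\|^2\ge\beta$ with probability one.*

The proofs are in Appendices A and B. Together the lemmas give a deterministic test for divergence. Suppose that the numbers $\tau_k=\operatorname{Tr}S_k-7\|S_k\|$ are nonnegative and not all zero, and that for some $q>1$,
$$\|\mathcal Bx\|^2_\Sigma+\kappa\sum_k\tau_k\|x_k\|^2_{R_k}\ge q\|x\|^2_\Sigma\quad\text{for all }x.\tag{10}$$
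Apply (8) with $y=\Sigma^{1/2}\mathcal Bx$ and $F_k=-s_k\Sigma^{1/2}\mathcal L_k$. By (2), for each $\varepsilon>0$ we have $s_k^2\ge(1-\varepsilon)\|x_k\|^2_{R_k}-O(1)$ uniformly in $x$. So for large $V(x)$,
$$\mathbb E[\log V(\tilde w_i)\mid x]\ge\log\big((1-\varepsilon)qV(x)-O(1)\big).$$
Lemma 2 applies with every $\beta\in(0,\log q)$. Hence (10) implies
$$\liminf_{i\to\infty}\frac1i\log\|\tilde w_i\|^2\ge\log q\quad\text{with probability one.}\tag{11}$$

Now take $\Sigma=\Sigma^\star$ and suppose $r>7$. By (6), $\tau_k\ge(1-7/r)\theta h_k$, and the left side of (10) is at least
$$\|x\|^2_{\Sigma^\star}+\big(\kappa\theta(1-7/r)-1\big)\|x\|^2_{\mathcal H}.$$
Since $\mathcal H\succ0$ and $1/\kappa<3.6$, we obtain our main result.

**Theorem 2.** *For any network, weights, step-sizes and covariances satisfying Assumption 1, algorithm (1) diverges almost surely if*
$$\kappa\,\theta\,(1-7/r)>1.$$
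*In particular, for white regressors with $M\ge8$, it is mean-square stable when $\theta<M/(M+1)$, and it diverges almost surely when $\theta\ge3.6M/(M-7)$.*

**Remark 2.** Some restriction on the dimension is needed. For $M=N=1$ and a small step-size, the error is multiplied at each step by $b-\mu R_1(\gamma^2-1)$. The mean logarithm of its modulus is negative however small the SNR is. We do not claim that eight is the least admissible dimension.

### D. Networks of Identical Nodes

The constant $\kappa$ can be removed when the network is homogeneous. Let $\mu_k=\mu$, $R_{u,k}=\sigma_u^2I$ and $\sigma_{n,k}=\sigma_n$. Let $P$ be symmetric and *transitive*, that is, invariant under a transitive group of permutations of the nodes. Every function of $P$ then has constant diagonal. Write $\sigma_z^2=\sigma_u^2+\sigma_n^2$ and $\nu_z=\mu\sigma_z^2$, and let $p_j$ be the eigenvalues of $P$. All row sums of $K$ are equal, and
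$$\theta=M\nu_z^2G,\qquad G=\sum_{t\ge1}b^{2(t-1)}(P^{2t})_{kk}=\frac1N\sum_j\frac{p_j^2}{1-b^2p_j^2}.\tag{12}$$

Suppose that $M\ge8$ and
$$(M-7)\,\nu_z^2\,G\,\big(1-16G^{-1/3}\big)>1.\tag{13}$$
Put $\varepsilon=G^{-2/3}<1/256$. Let $\Pi$ project onto the eigenvectors of $P$ with $1-b^2p_j^2\le\varepsilon$, and choose
$$\Sigma=\Pi(I-b^2P^2)^{-1}\otimes I_M.$$
Each discarded term of the sum over $j$ in (12) is below $1/\varepsilon$. Therefore $S_k=\mu^2\sigma_z^2G'I$ with $G'\ge G(1-G^{-1/3})$. Since
$$(1-G^{-1/3})(1-5\sqrt{2\varepsilon})^2\ge1-16G^{-1/3},$$
condition (13) lets us fix $a<(M-7)\nu_z^2G'$ with $a^{-1/2}+5\sqrt{2\varepsilon}<1$.

Take $y$ and $F_k$ as in Section III-C. Then $\tau=(M-7)\sum_k\|F_k\|^2$, so (9) applies. For large $V(x)$, relation (2) gives $\tau\ge a\|x\|^2$. Expanding in the eigenvectors of $P$ shows that
$$V(x)=\|y\|^2+\|(\Pi\otimes I)x\|^2=(1+\chi)\|y\|^2,\qquad1-b^2\le\chi\le2\varepsilon.$$
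Hence $\tau\ge a\chi\|y\|^2$, and (9) yields
$$
\begin{aligned}
\mathbb E[\log V(\tilde w_i)\mid x]-\log V(x)&\ge\chi\Big[\big(a^{-1/2}+5\sqrt\chi\big)^{-2}-1\Big]\\
&\ge(1-b^2)\Big[\big(a^{-1/2}+5\sqrt{2\varepsilon}\big)^{-2}-1\Big]>0.
\end{aligned}
$$
Lemma 2 and Theorem 1 now give the following.

**Theorem 3.** *Consider identical nodes with white regressors and a symmetric transitive $P$. Algorithm (1) is mean-square stable if and only if $(M+1)\nu_z^2G<1$. If $M\ge8$ and (13) holds, it diverges almost surely.*

For fixed $M$ and $\nu_z\to0$, both limits occur where $G\to\infty$. The corresponding loop gains then differ by a factor of at most $(1+o(1))(M+1)/(M-7)$.

## IV. Effect of the Network Topology

### A. The SNR Wall

We return to arbitrary covariances and step-sizes.

**Assumption 2.** There is an orthogonal projector $\Pi$ on $\mathbb R^M$ of rank $m\ge8$, and there are $\delta,\nu>0$, such that for all $k$,
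$$\Pi R_{u,k}\Pi\preceq\delta\sigma_{n,k}^2\Pi,\qquad\mu_k\sigma_{n,k}^2\ge\nu.$$

Thus the SNR is at most $\delta$ in $m$ directions. It may be high in all others, and the range of $\Pi$ need not be invariant under any $R_{u,k}$.

Let $n_T$ be the largest number of nodes within $T$ hops of one node. Define the *collision number*
$$G_T=\rho(W_1+\dots+W_T),$$
and suppose that for some $T\ge1$,
$$(m-7)\nu^2G_T\ge13,\qquad\delta\le\frac1{100\,T\,n_T}.\tag{14}$$

We verify (10). Let $H$ be the diagonal matrix formed from a positive left Perron vector $h$ of $W_1+\dots+W_T$. Put $\lambda=1+1/T$ and
$$\Sigma_0=\sum_{t=0}^{T-1}\lambda^{-t}(P^t)^THP^t,\qquad\Sigma_1=P^T\Sigma_0P,\qquad f_k=(\Sigma_1)_{kk}.$$
Then
$$\Sigma_1\succeq\lambda(\Sigma_0-H),\qquad f_k\ge\frac{\lambda G_Th_k}{e},\qquad\Sigma_1\preceq n_T\operatorname{diag}\{f_k\}.\tag{15}$$
The first relation is a shift of the summation index, and the second uses $\lambda^T\le e$. The third follows from the Cauchy–Schwarz inequality, because each row of $P^t$ has at most $n_T$ nonzero entries for $t\le T$.

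Choose $\Sigma=\Sigma_0\otimes\Pi$, and set
$$U=\sum_kf_k\mu_k^2\sigma_{n,k}^2\|x_k\|^2_{R_k}.$$
The matrix $S_k=\mu_k^2f_kR_k^{1/2}\Pi R_k^{1/2}$ has $m$ nonzero eigenvalues, all in the interval $\mu_k^2f_k\sigma_{n,k}^2[1,1+\delta]$. Hence $\tau_k>0$, and
$$\kappa\sum_k\tau_k\|x_k\|^2_{R_k}\ge\kappa(m-7-7\delta)U\ge0.26(m-7)U.\tag{16}$$

Next, $\|\mathcal Bx\|^2_\Sigma=\|x-x'\|^2_{\Sigma_1\otimes\Pi}$ with $x_k'=\mu_kR_{u,k}x_k$. Assumption 2 gives $\|\Pi x_k'\|^2\le\delta\mu_k^2\sigma_{n,k}^2\|x_k\|^2_{R_k}$. By (15), $\|x'\|^2_{\Sigma_1\otimes\Pi}\le n_T\delta U$. Therefore
$$
\begin{aligned}
\|\mathcal Bx\|^2_\Sigma&\ge\Big(1-\frac1{4T}\Big)\|x\|^2_{\Sigma_1\otimes\Pi}-4Tn_T\delta U\\
&\ge\Big(1+\frac1{2T}\Big)\|x\|^2_\Sigma-\lambda\sum_kh_k\|x_k\|^2-0.04\,U.
\end{aligned}\tag{17}
$$
Since $R_k\succeq\sigma_{n,k}^2I$, relations (14) and (15) give
$$\lambda\sum_kh_k\|x_k\|^2\le\frac{e\,U}{\nu^2G_T}\le0.21(m-7)U.$$
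Adding (16) and (17) proves (10) with $q=1+1/(2T)$. We conclude from (11):

**Theorem 4.** *If Assumption 2 holds and (14) holds for some $T$, then with probability one*
$$\liminf_{i\to\infty}\frac1i\log\|\tilde w_i\|^2\ge\log\Big(1+\frac1{2T}\Big).$$

### B. Networks That Cannot Escape the Wall

A rule is *reversible* if $\pi_kP_{k\ell}=\pi_\ell P_{\ell k}$ for some positive vector $\pi$. The Metropolis rule, uniform averaging and the relative-variance rule of [1] are all reversible. Consider two situations:

- **(L)** $n_t\le D(t+1)$ for all $t\ge0$, and $P$ is arbitrary.
- **(Q)** $n_t\le D(t+1)^2$ for all $t\ge0$, and $P$ is reversible.

Sensors in the plane with a minimum spacing and a bounded radio range satisfy the growth bound in (Q). Appendix C shows that in both situations
$$G_T\ge\frac{c\log T}{D}-1.\tag{18}$$
Take $T=\lceil\exp\{CD(1+1/(m\nu^2))\}\rceil$. Since $m-7\ge m/8$, the first condition in (14) holds. The second holds if $\delta\le1/(400DT^3)$. Neither $N$ nor the weights enter this bound.

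To state a converse, fix $M$, normalize $\sigma_{n,k}=1$, and use a common step-size. Call a sequence of networks *wall-free* if some $\mu\in(0,1]$ has the following property. For every $\delta\in(0,1]$, all but finitely many networks of the sequence are mean-square stable for all covariances with $\delta I\preceq R_{u,k}\preceq I$.

Suppose the degrees are bounded and the rules are reversible. Define
$$G_\infty=\sup_T\ \limsup G_T,$$
where the upper limit is taken along the sequence. If $G_\infty=\infty$ and $M\ge8$, then for each $\mu$ some $T$ satisfies $\mu^2G_T\ge13$ infinitely often. Since $n_T$ is bounded along the sequence, Theorem 4 gives divergence on those networks for $R_{u,k}=\delta I$ and a fixed small $\delta$.

If $G_\infty<\infty$, use (7) with $\Lambda\le4M\mu^2$ and $b\le\bar b=1-\mu\delta$. The matrices $W_t$ are all self-adjoint for the weights $\pi_k^2$. Summation by parts and the triangle inequality give
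$$\theta\le4M\mu^2(1-\bar b^2)\sum_{T\ge1}\bar b^{2(T-1)}G_T.$$
Since $G_T\le T$, Fatou's lemma yields $\limsup\theta\le4M\mu^2G_\infty$. This is below $1/2$ for a small $\mu$ that does not depend on $\delta$, and Theorem 1 applies.

**Theorem 5.** *a) Under Assumption 2 and either (L) or (Q), algorithm (1) diverges almost surely whenever*
$$\delta\le\exp\Big\{-CD\Big(1+\frac1{m\nu^2}\Big)\Big\},$$
*whatever the number of nodes.*

*b) For $M\ge8$, a sequence of bounded-degree networks with reversible rules is wall-free if and only if $G_\infty<\infty$.*

### C. Removing the Wall in Two Dimensions

Reversibility cannot be dropped from (Q). Shear flows are known to speed up the spreading of random walks [18], and rough shear profiles enhance dissipation [19]. We use these ideas to design the weights.

Place $N=L^2$ nodes on the torus $\mathbb Z_L^2$, where $L\ge8$ is a power of two. Folding each axis lays this torus out in the plane with links of bounded length. Define
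$$\alpha(y)=\frac12+\frac1{10}\sum_{\ell\in\{2,4,8,\dots,L/4\}}\ell^{-1/2}\operatorname{sgn}\cos\frac{\pi y}{2\ell}\ \in\ \Big[\frac14,\frac34\Big].$$
Let $Q$ be the lazy walk on $\mathbb Z_L$, which stays with probability $1/2$ and moves to each neighbor with probability $1/4$. The *shear rule* is
$$P_{(x,y),(x,y')}=(1-\alpha(y))Q_{yy'},\qquad P_{(x,y),(x+1,y')}=\alpha(y)Q_{yy'}.$$
It is doubly stochastic, and each node averages six estimates with weights of at least $1/16$. Appendix D proves that, for every $k$ and every $b\in[0,1)$,
$$\sum_{t\ge1}b^{2(t-1)}\sum_\ell(W_t)_{k\ell}\le C+\frac1{N(1-b^2)}.\tag{19}$$
The last term cannot be improved by any rule, since every row sum of $W_t$ is at least $1/N$. Combining (19) with (7) gives:

**Theorem 6.** *With the shear rule and arbitrary covariances, the row sums of $K$ are at most*
$$\bar\theta=\Lambda\Big(C+\frac1{N(1-b^2)}\Big).$$
*When $\bar\theta<1/2$, algorithm (1) is mean-square stable and obeys the error bound of Theorem 1. In particular, these networks form a wall-free sequence as $L\to\infty$.*

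## V. Examples

The values below are computed from the theorems. No simulations are used.

*a) The step-size range of [1].* Take $N=1$, $M=16$, $\sigma_n^2=1$ and $\sigma_u^2=0.05$. Theorem 2 of [1] allows every $\mu<40$. At $\mu=0.05$, formula (12) gives $\kappa(M-7)\nu_z^2G\approx1.39$, so the algorithm diverges almost surely. For fixed data, a sufficiently small common step-size is still stable, by (7).

*b) Lattices.* Consider identical nodes with white regressors on $\mathbb Z_L^d$. Let $P$ be the $d$-fold Kronecker power of $Q$, and put $\delta=\sigma_u^2/\sigma_n^2$. As $L\to\infty$,
$$G\to\sum_{t\ge1}b^{2(t-1)}\Big[\binom{4t}{2t}16^{-t}\Big]^d,\qquad\binom{4t}{2t}16^{-t}\sim(2\pi t)^{-1/2}.$$
Also $1-b^2\sim2\nu_z\delta$ for small $\nu_z$ and $\delta$. Solving $(M+1)\nu_z^2G=1$ for fixed $M$ and $\nu_z\to0$ locates the wall.

| Network | $G$ as $b\to1$ | Mean-square wall |
|---|---|---|
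| Single node | $(1-b^2)^{-1}$ | $\delta\sim(M+1)\nu_z/2$ |
| $d=1$ | $\sim(2(1-b^2))^{-1/2}$ | $\delta\sim(M+1)^2\nu_z^3/4$ |
| $d=2$ | $\sim\frac1{2\pi}\log\frac1{1-b^2}$ | $\log\frac1\delta\sim\frac{2\pi}{(M+1)\nu_z^2}$ |
| $d\ge3$ | bounded | none for small $\nu_z$ |

For $M\ge8$, Theorem 3 gives almost sure divergence below the levels obtained by replacing $M+1$ with $M-7$. The row $d=2$ shows that the exponent $1/(m\nu^2)$ in Theorem 5 has the correct order under (Q).

## VI. Conclusion

For independent Gaussian data, exact bias compensation limits the step-size of diffusion LMS in a way that depends on both the SNR and the topology. With eight or more effective dimensions, exceeding the mean-square limit on the loop gain by an explicit factor makes almost every run diverge. Adding nodes does not remove the resulting wall on a line, or in the plane with reversible weights. It does on the three-dimensional lattice, and on the two-dimensional torus with suitable directed weights. We have not determined the exact almost sure limit between our two bounds. Non-Gaussian or temporally correlated regressors, and the exchange of raw data, are outside the present analysis.

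## Appendix A: Proof of Lemma 1

For $Y\ge0$, write $\operatorname{gm}[Y]=\exp\mathbb E\log Y$. Apply the arithmetic–geometric mean inequality to $Y/(Y+Z)$ and $Z/(Y+Z)$ and add. This gives
$$\operatorname{gm}[Y+Z]\ge\operatorname{gm}[Y]+\operatorname{gm}[Z].\tag{20}$$

*Step 1: Gaussian vectors.* Let $\zeta\sim\mathcal N(0,\Gamma)$ and $\eta=\operatorname{Tr}\Gamma-2\|\Gamma\|$. If $s\ge0$ and $s+\eta\ge0$, then
$$\operatorname{gm}\big[\|y+\zeta\|^2+s\big]\ge\|y\|^2+s+\eta.\tag{21}$$
Isotropic bounds of this type appear in [16]. To prove (21), first increase $s$ slightly. For $0\le t\le1$ put
$$X_t=y+\sqrt t\,\zeta,\qquad\Phi_t=\|X_t\|^2+s+(1-t)\eta>\|X_t\|^2.$$
Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\log\Phi_t=\mathbb E\Big[\frac{\operatorname{Tr}\Gamma-\eta}{\Phi_t}-\frac{2X_t^T\Gamma X_t}{\Phi_t^2}\Big]\ge0.$$
Compare $t=0$ with $t=1$, and let the increase in $s$ tend to zero.

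*Step 2: A scalar inequality.* For $\gamma\sim\mathcal N(0,1)$ and all real $x$,
$$\operatorname{gm}\big[(x+\gamma^2-1)^2+4\gamma^2\big]\ge x^2.\tag{22}$$
If $x=-p^2$, the polynomial equals $((\gamma-p)^2+1)((\gamma+p)^2+1)$. By (21), each factor has geometric mean at least $p^2$.

If $x=p^2$ with $p>0$, it equals $(\gamma^2+(p-1)^2)(\gamma^2+(p+1)^2)$. For $s>0$, Frullani's integral and $\mathbb E\cos\gamma t=e^{-t^2/2}$ give
$$\frac12\mathbb E\log\frac{\gamma^2+s^2}{p^2}=\int_0^\infty\big(e^{-pt}-e^{-st-t^2/2}\big)\frac{dt}t.$$
Add the cases $s=|p-1|$ and $s=p+1$. Since $|p-1|\ge p-1$ and $\cosh t\le e^{t^2/2}$, the sum is at least
$$2\int_0^\infty e^{-pt}\big(1-e^{-t^2/2}\cosh t\big)\frac{dt}t\ge0.$$
The case $p=1$ follows by continuity. This proves (22).

*Step 3: Proof of (8).* Let $a_k=F_k\omega_k$ and $t_k=\|F_k\|_F^2-7\|F_k\|^2$. Given all the $\gamma_k$, the vector $\sum_k\gamma_kF_kg_k$ is Gaussian. Its covariance $\Gamma$ satisfies
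$$\operatorname{Tr}\Gamma-2\|\Gamma\|\ge\sum_k\gamma_k^2\big(\|F_k\|_F^2-\|a_k\|^2-2\|F_k\|^2\big)\ge\sum_k\gamma_k^2\big(4\|a_k\|^2+t_k\big).$$
By (21), the left side of (8) is at least $\mathbb E\log(Y+Z)$, where
$$Y=\Big\|y+\sum_k(\gamma_k^2-1)a_k\Big\|^2+4\sum_k\gamma_k^2\|a_k\|^2,\qquad Z=\sum_kt_k\gamma_k^2.$$
Split an arbitrary vector $y'$ into its components along and orthogonal to $a_k$. Then (20) and (22) give, for every $s\ge0$,
$$\operatorname{gm}\big[\|y'+(\gamma_k^2-1)a_k\|^2+4\gamma_k^2\|a_k\|^2+s\big]\ge\|y'\|^2+s.$$
Integrating out the $\gamma_k$ one at a time shows that $\operatorname{gm}[Y]\ge\|y\|^2$. By (20), $\operatorname{gm}[Z]\ge\kappa\tau$. One more use of (20) proves (8).

*Step 4: Proof of (9).* By the Cauchy–Schwarz inequality,
$$\mathbb E\log(Y+Z)-\mathbb E\log Y\ge\mathbb E\frac Z{Y+Z}\ge\frac{\tau^2}{\mathbb E[Z(Y+Z)]}.$$
We have $\mathbb E\gamma^2(\gamma^2-1)=2$, $\mathbb E\gamma^2(\gamma^2-1)^2=10$ and $\sum_k\|a_k\|^2\le\tau$. Hence
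$$\mathbb E[\gamma_j^2Y]\le\|y\|^2+4\|y\|\sqrt\tau+22\tau,\qquad\mathbb EZ^2\le3\tau^2.$$
The last denominator is therefore at most $\tau(\|y\|+5\sqrt\tau)^2$, which proves (9). ∎

## Appendix B: Proof of Lemma 2

Write $V_i=V(\tilde w_i)$. Given the past, $V_i$ is a nonzero nonnegative polynomial of degree at most four in Gaussian variables. For such a polynomial $X$, the Carbery–Wright inequality [17] states that
$$\Pr(X\le t\,\mathbb EX)\le Ct^{1/4}.$$
Together with Markov's inequality for the upper tail, this bounds the conditional variance of $\log V_i$ by an absolute constant.

Let $\mathcal M_i$ be the martingale whose increments are $\log V_i$ minus its conditional mean. Then $\mathcal M_i/i\to0$ almost surely. Kolmogorov's maximal inequality on dyadic blocks gives, conditionally on the past at any time $j$,
$$\Pr\big(\exists n\ge1:\ \mathcal M_{j+n}-\mathcal M_j\le-A-\beta n\big)\le\sum_{p\ge0}\frac{C2^p}{(A+\beta2^p)^2}\le\frac12$$
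for a large enough $A$. So once $V_j\ge V_0e^A$, the process never again falls below $V_0$, with conditional probability at least $1/2$.

This level is reached from any state in one step with probability at least some $p_0>0$. To see this, choose $k$ with $\operatorname{Tr}S_k>\|S_k\|$. By (4),
$$\Sigma^{1/2}\tilde w_i=y'-\zeta,\qquad\zeta=s_k\gamma_k\Sigma^{1/2}\mathcal L_kg_k,$$
where $y'$ does not involve $g_k$. At least one of $\|y'\pm\zeta\|$ is no smaller than $\|\zeta\|$, and $g_k$ is symmetric. Moreover $s_k\ge\sigma_{v,k}$, and the Gaussian vector $\Sigma^{1/2}\mathcal L_kg_k$ has a component of variance at least $(\operatorname{Tr}S_k-\|S_k\|)/M$. These bounds do not depend on the state, so $p_0$ exists.

Each visit to $\{V<V_0\}$ is thus the last with conditional probability at least $p_0/2$, and almost surely there are finitely many visits. After the last one, every conditional drift is at least $\beta$. Hence $\liminf_i i^{-1}\log V_i\ge\beta$. Finally, $V_i\le\|\Sigma\|\,\|\tilde w_i\|^2$. ∎

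## Appendix C: Lower Bound on the Collision Number

Under (L), each row sum of $W_t$ is at least $1/n_t$, by the Cauchy–Schwarz inequality. The spectral radius of a nonnegative matrix is at least its smallest row sum. So $G_T\ge\sum_{t=1}^T1/(D(t+1))$, which gives (18).

Under (Q), we apply the classical logarithmic test function for recurrence [20] to a pair of walks. The operator $\mathbf P=P\otimes P$ is self-adjoint on $\ell^2(\pi\otimes\pi)$. Let $\Delta$ project onto the functions supported on the diagonal $\{(k,k)\}$. On its range, $\Delta\mathbf P^t\Delta$ has matrix $W_t$.

For $|x|\le1$ we have $x^{2n}\le1/(1+n(1-x^2))$, and therefore
$$\sum_{s=0}^{n-1}x^{2s}\ge\frac1{2(1-x)+1/n}.$$
Put $\mathbf D=2(I-\mathbf P)+I/n$. The spectral theorem and the Cauchy–Schwarz inequality give, for every $\phi\ne0$,
$$1+G_{2n}\ge\|\Delta\mathbf D^{-1}\Delta\|\ge\frac{\|\Delta\phi\|^2}{\langle\phi,\mathbf D\phi\rangle}.\tag{23}$$

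Let $d_{k\ell}$ be the hop distance. For an integer $R\ge2$, take $n=R^2$ and
$$\phi(k,\ell)=\max\Big\{0,\ \log\frac R{1+d_{k\ell}}\Big\}.$$
Write $\varpi=\sum_k\pi_k^2$, so that $\|\Delta\phi\|^2=\varpi\log^2R$. For any symmetric $f\ge0$, the bound $2\pi_k\pi_\ell\le\pi_k^2+\pi_\ell^2$ gives
$$\sum_{k,\ell}\pi_k\pi_\ell f(k,\ell)\le\varpi\max_k\sum_\ell f(k,\ell).$$
The growth bound then yields
$$\|\phi\|^2\le\varpi\int_0^\infty2s\,DR^2e^{-2s}\,ds\le\varpi DR^2.$$

One step of $\mathbf P$ changes the distance by at most two. It therefore changes $\phi$ by at most $6/(1+d_{k\ell})$, and not at all when $d_{k\ell}>R$. Summing over dyadic shells,
$$\langle\phi,(I-\mathbf P)\phi\rangle\le18\varpi\max_k\sum_{\ell:\,d_{k\ell}\le R}(1+d_{k\ell})^{-2}\le C\varpi D\log R.$$
By (23), $1+G_{2R^2}\ge c(\log R)/D$. Since $G_T$ is nondecreasing and $D\ge1$, (18) follows. ∎

## Appendix D: Analysis of the Shear Rule

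Take the Fourier transform in the horizontal coordinate, with frequencies $\vartheta\in(2\pi/L)\mathbb Z\cap(-\pi,\pi]$. For $k=(x,y)$, Parseval's identity gives
$$\sum_\ell(W_t)_{k\ell}=\frac1L\sum_\vartheta\|P_\vartheta^t(y,\cdot)\|^2,\qquad P_\vartheta=\operatorname{diag}\{m(y)\}\,Q,$$
where $m(y)=1-\alpha(y)+\alpha(y)e^{\mathrm j\vartheta}$. We first show that
$$\|P_\vartheta^t\|^2\le C\exp(-c|\vartheta|^{4/3}t).\tag{24}$$

*Choice of scale.* Since $|m|^2\le1-\frac38(1-\cos\vartheta)$, (24) holds for $|\vartheta|\ge1/300$. For smaller nonzero $\vartheta$, let $\ell$ be the largest power of two with $|\vartheta|\ell^{3/2}\le1/100$. Then $2\le\ell\le L/4$ and $|\vartheta|\ell^{3/2}\ge1/300$. Put $t_0=192\ell^2$.

*Good excursions.* An entry of $P_\vartheta^{t_0}$ is a sum over paths of $Q$, each weighted by its probability and by the product of the values $m(y)$ along it. A *good excursion* starts and ends at the same odd multiple $y_0$ of $\ell$. In between, it stays at distance between $1$ and $\ell-1$ from $y_0$ for at least $\ell^2$ time instants.

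From any starting point, a good excursion is completed by time $t_0$ with probability at least $1/64$. To see this, let the walk first hit an odd multiple $y_0$ of $\ell$, then reach $y_0\pm\ell/2$, and then hit a multiple of $\ell$. The expected durations of these stages are at most $2\ell^2$, $\ell^2/2$ and $\ell^2/2$. Their sum therefore exceeds $t_0$ with probability at most $1/64$. The sine eigenfunction of the interval shows that the last stage survives $\ell^2$ steps with probability at least $\cos^{2\ell^2}(\pi/2\ell)\ge1/16$. By symmetry it then ends at $y_0$ with probability $1/2$. The claim follows from $1/32-1/64=1/64$.

*Cancellation.* Reflect the first good excursion about its $y_0$. This is an involution on the paths that have one, and it preserves probabilities and endpoints.

On the open interval $(y_0-\ell,y_0+\ell)$, the terms of $\alpha$ with smaller scale are even about $y_0$, and those with larger scale are constant. The term of scale $\ell$ is odd. So the reflection changes $\alpha$ by the same amount $\pm\frac15\ell^{-1/2}$ at every interior instant of the excursion.

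The derivative of $\arg m$ with respect to $\alpha$ is $\sin\vartheta/|m|^2$. It has constant sign, and its modulus lies between $|\vartheta|/2$ and $2|\vartheta|$. The phases of two paired paths thus differ by an angle in $[1/3000,\,1]$. Their products of $m$ have modulus at most one, so the two products sum to at most $2-c$ in modulus.

It follows that the absolute row sums of $P_\vartheta^{t_0}$ are at most $1-c$. Its absolute column sums are at most one, so $\|P_\vartheta^{t_0}\|^2\le1-c$. Since $\|P_\vartheta\|\le1$, (24) follows.

*Summation.* We have $|P_\vartheta^t|\le Q^t$ entrywise. The eigenvalues of $Q$ are $\cos^2(\pi j/L)$, which gives
$$\|Q^t(y,\cdot)\|^2\le\frac1L+\frac C{\sqrt{t+1}},\qquad\sum_{t\ge1}\Big(\|Q^t(y,\cdot)\|^2-\frac1L\Big)\le CL.$$
The frequency $\vartheta=0$ therefore contributes at most $C+1/(N(1-b^2))$ to (19).

For $\vartheta\ne0$, split $t$ into halves. Bound the first half by $Q$ and the second by (24). Since $1/L\le|\vartheta|$,
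$$\sum_{t\ge1}\|P_\vartheta^t(y,\cdot)\|^2\le C\Big(\frac{|\vartheta|^{-4/3}}L+|\vartheta|^{-2/3}\Big)\le C|\vartheta|^{-2/3}.$$
Finally, $L^{-1}\sum_{\vartheta\ne0}|\vartheta|^{-2/3}\le C$. This proves (19). ∎
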